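# Error Compounding in Imitation Learning across Value Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An imitator that errs with probability $d/N$ at each of $H$ steps can lose $dH^2/N$ in reward, because one mistake may spoil the rest of an episode. How much of this compounding survives when the dynamics are known and the expert is optimal has been open beyond examples with three or four states. We answer the question for general value function approximation. For every bounded convex symmetric class that approximates the optimal value functions, the minimax regret is $H\min\{1,z_*d/N\}$ up to logarithmic factors. The compounding factor $z_*$ is the scale $z$ at which the fat-shattering dimension of the class crosses $dz$. The horizon exponent is therefore $1$ for finite-dimensional classes and $5/3$ for Hilbert balls, and Hölder classes realize every exponent between $1$ and $2$. Our estimator propagates coarse value guesses backward through the dynamics and tests them on dyadic blocks of time. It needs no structure in the dynamics and adapts to the accuracy of the guesses. Modelling rewards is not a substitute: two candidate rewards per step already force regret of order $H^{3/2}/N$. We also extend the upper bound to imperfect demonstrators.

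## 1 Introduction

Imitation learning trains an agent from demonstrations, without access to rewards. Its basic difficulty is that errors compound. With $N$ demonstrations and a policy class of dimension $d$ at each of $H$ steps, a cloned policy departs from the expert with probability about $dH/N$. A departure may cost the entire remaining reward, so the regret is of order $H\cdot dH/N$. We call the multiplier of $dH/N$ the *compounding factor*.

Two further resources are often available. Games and simulated robots come with known dynamics, and demonstrations produced by a solver or planner are optimal for some objective. Neither resource alone removes compounding. With an optimal expert but unknown dynamics, the factor remains $H$ (Rajaraman et al., 2020). With known dynamics but an arbitrary deterministic expert, it is at least $\sqrt H$ with constant probability, even on three states (Rajaraman et al., 2021a).

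Rajaraman et al. (2021a) asked whether optimality of the expert helps when the dynamics are known. We study this question on arbitrary finite state spaces, as set out in Figure 1.

> **Goal:** Find a near-optimal policy for an unknown reward with values in $[0,1]$ at each step.
>
> **Given:**
> - The dynamics, and $N$ trajectories of an optimal expert, without rewards.
> - At each step, a policy class of dimension $d$ containing the expert's rule.
> - A class $\mathcal F$ that approximates the optimal value function at each step.
>
> *Figure 1: Imitation with a value class. No parameters are shared across steps.*

The obvious approach learns each step separately and charges each mistake its cost. This still gives $dH^2/N$, since any one mistake may cost order $H$. It overlooks a link between steps: rewards move the value function by at most one unit per step.

We exploit this link directly. Take a guess $v$ for the optimal value function $V_j$, and let $U_h^v$ be the optimal value at time $h\le j$ when the only payoff is $v(s_j)$. Then

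$$
V_h=\underbrace{U_h^v}_{\text{computed from the dynamics}}+\underbrace{V_h-U_h^v}_{\text{residual}}. \tag{1}
$$

The oscillation of the residual is at most that of $V_j-v$, plus $j-h$. A single guess of accuracy $\ell$ therefore exposes the mistakes costing much more than $\ell$ in a whole block of $\ell$ steps. Such mistakes need to be learned only $H/\ell$ times, which offsets their cost.

This leads to an estimator with regret

$$
\widetilde O\Big(\frac HN\,\inf_{\zeta\ge1}\{\zeta d+\kappa(\zeta)\}\Big),
$$

where $\kappa(\zeta)$ is the metric entropy of one value function at accuracy $\zeta$ (Theorem 1). The trade-off is optimal for every bounded convex symmetric class (Theorem 2). Up to logarithms, the compounding factor is the solution $z_*\in[1,H]$ of

$$
\operatorname{fat}_z(\mathcal F)\approx dz .
$$

Finally, we allow a randomized and slightly suboptimal demonstrator. A class of $M$ candidate optimal action-value functions per step then gives a statistical error of $\widetilde O(H\log M/N)$, with no policy class (Corollary 1).

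### 1.1 Related literature

Quadratic compounding was identified by Ross and Bagnell (2010). Expert queries reduce it when mistakes are recoverable (Ross et al., 2011), a condition we do not impose. Foster et al. (2024) show that behavior cloning of a deterministic expert has regret $O(H\log|\Pi|/N)$. This is linear in $H$ when parameters are shared across steps. For a product of per-step classes of size $2^d$, it is $O(dH^2/N)$.

The closest work concerns known dynamics. On $S$ states, Mimic-MD has regret $O(SH^{3/2}/N)$ (Rajaraman et al., 2020). For optimal experts, Rajaraman et al. (2021a) obtain $\widetilde O(H/N)$ on one four-state family, and $\widetilde O(1/N)$ on three states with only terminal rewards. Our lower bounds build on their use of rarely visited decision states. With linear experts and rewards, Rajaraman et al. (2021b) and Swamy et al. (2022) obtain rates proportional to $H^{3/2}/N$ under distributional conditions.

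Apprenticeship learning models the reward (Abbeel and Ng, 2004; Syed and Schapire, 2007). Joshi et al. (2025) prove a $\log|\mathcal R|/N$ rate for optimal demonstrators in contextual bandits with reward class $\mathcal R$. With total reward $H$ and a product of per-step classes, a bound of this form is again quadratic in $H$. Other fast rates appear in Schlaginhaufen and Kamgarpour (2026) and Zhou et al. (2026). Moulin et al. (2025) and Viano et al. (2026) study value-based assumptions when the dynamics are unknown. The latter prove an offline lower bound that grows with the number of states.

Several of our tools are classical. Steering the learner toward actions on which plausible experts agree is the idea behind Brantley et al. (2020). Our summation over time scales follows the pattern of chaining and of the Calderón–Zygmund decomposition. The equation for $z_*$ is analogous to the entropy equations of nonparametric estimation (Yang and Barron, 1999).

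### 1.2 Organization

Section 2 defines the problem and the complexity of a value model. Section 3 gives the estimator, and Section 4 gives the upper and lower bounds. Section 5 treats imperfect demonstrators, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Imitation with known dynamics

Fix a horizon $H\ge2$, a finite action set $\mathcal A$, finite state sets $\mathcal S_1,\dots,\mathcal S_H$, and a one-point terminal set $\mathcal S_{H+1}$. The initial law and the transition kernels $P_h$ are known. We write $P_hu(s,a)=\sum_{s'}P_h(s'\mid s,a)u(s')$. The rewards $r_h:\mathcal S_h\times\mathcal A\to[0,1]$ are never observed.

Policies may be randomized and history dependent. The learner sees $N$ independent trajectories $(s_h,a_h)_{h\le H}$ of an expert $\pi_E$, and $\widehat{\mathbb P}$ denotes their empirical law.

Define the optimal values and the gaps by $V_{H+1}=0$ and

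$$
Q_h=r_h+P_hV_{h+1},\qquad V_h(s)=\max_aQ_h(s,a),\qquad \Delta_h(s,a)=V_h(s)-Q_h(s,a)\ge0 .
$$

For a set of times $I$, put $G(I)=\sum_{h\in I}\Delta_h(s_h,a_h)$. By telescoping (Kakade and Langford, 2002), the regret of a policy is

$$
\operatorname{Reg}(\pi):=\mathbb E V_1(s_1)-\mathbb E_\pi\sum_{h=1}^Hr_h(s_h,a_h)=\mathbb E_\pi G([H]). \tag{2}
$$

### 2.1 Decomposition: propagated value and residual

Let $I=\{i,\dots,j-1\}$ be a block of times, write $j(I)=j$, and let $v:\mathcal S_j\to\mathbb R$. Set $U_j^v=v$. For $h\in I$, define

$$
U_h^v(s)=\max_aP_hU_{h+1}^v(s,a),\qquad
\Gamma_h^v(s,a)=U_h^v(s)-P_hU_{h+1}^v(s,a)\ge0 .
$$

The *proxy loss* of a trajectory on $I$ is $\Gamma^v(I)=\sum_{h\in I}\Gamma_h^v(s_h,a_h)$. The learner can compute it, and it does not change if a constant is added to $v$.

Since rewards lie in $[0,1]$, backward induction bounds the residual in (1):

$$
0\le V_j-v\le\ell\quad\Longrightarrow\quad 0\le V_h-U_h^v\le\ell+j-h\qquad(i\le h\le j). \tag{3}
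$$

### 2.2 Quantifying value complexity

For $2\le h\le H$, the learner holds a countable *library* $\mathcal W_h$ of functions on $\mathcal S_h$, with positive weights $w_h(v)$ summing to at most one. We set $\mathcal W_{H+1}=\{0\}$, with weight one. Writing $\operatorname{osc}(u)=\max u-\min u$, define

$$
\kappa(\zeta)=\max_{2\le h\le H}\ \min\Big\{\log\frac1{w_h(v)}:\ v\in\mathcal W_h,\ \operatorname{osc}(V_h-v)\le\zeta\Big\},
$$

with $\min\emptyset=\infty$. This is the description length of a single value function at accuracy $\zeta$. For a uniformly weighted cover of a class containing $V_h$, it is a metric entropy.

## 3 Estimation

The estimator restricts how often the learner makes mistakes, and then how often it makes expensive ones.

### 3.1 Mistake sets and blocks

For each $h$, let $\mathcal B_h$ be a known family of subsets of $\mathcal S_h\times\mathcal A$ with VC dimension at most $d$, where $d\ge1$. Its members are candidates for the set of mistakes. A class $\Pi_h$ of deterministic rules supplies the sets $\{(s,a):a\ne\pi(s)\}$, $\pi\in\Pi_h$. Their VC dimension is at most $\min\{\log_2|\Pi_h|,|\mathcal S_h|\}$.

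Let $K=\lceil\log_2H\rceil$. For $0\le k\le K$, let $\mathcal I_k$ be the partition of $[H]$ into consecutive blocks of length $2^k$, with the last block possibly shorter. For $\delta\in(0,1)$, put

$$
L=\log(2N),\qquad t=\log\frac{16H}{\delta},\qquad \gamma=\frac{d\log(2N+1)+t}{N}.
$$

### 3.2 Two families of constraints

> **Algorithm 1: Multiscale imitation**
>
> **Input:** Demonstrations, dynamics, families $\mathcal B_h$, and weighted libraries $\mathcal W_h$.
>
> **Step 1 (frequency of mistakes).** For every $h$ and $B\in\mathcal B_h$, require
> $$\mathbb P_\pi\{(s_h,a_h)\in B\}\le2\,\widehat{\mathbb P}\{(s_h,a_h)\in B\}+4\gamma .$$
>
> **Step 2 (cost of mistakes).** For every $k<K$, $I\in\mathcal I_k$ and $v\in\mathcal W_{j(I)}$, let
> $$E_{k,I,v}=\{\Gamma^v(I)>8L\,2^k\},\qquad x_{I,v}=t+\log\frac1{w_{j(I)}(v)},$$
> and require
> $$\mathbb P_\pi(E_{k,I,v})\le2\,\widehat{\mathbb P}(E_{k,I,v})+2x_{I,v}/N .$$
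>
> **Output:** Any policy $\widehat\pi$ meeting all requirements, or an arbitrary policy if none does.

The left-hand sides depend only on $\pi$ and the known dynamics. With high probability the expert meets every requirement, including those generated by wrong guesses. The learner therefore never has to decide which guess is right. The output can be replaced by the Markov policy with the same state-action marginals, which has the same regret.

## 4 Theory

Throughout, $\Lambda=\log(16HN/\delta)$, and $C$ denotes an absolute constant.

### 4.1 Assumptions

**Assumption A.** For each $h$, there is $B_h^*\in\mathcal B_h$ such that $\Delta_h=0$ outside $B_h^*$ and $\mathbb P_{\pi_E}\{(s_h,a_h)\in B_h^*\}=0$.

This holds when the expert follows rules from the classes $\Pi_h$ that choose an optimal action at every state. It also permits randomized experts, provided that a suitable set of optimal actions is modelled.

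The second assumption is needed only for the minimax theorem. Let $\mathcal X$ be a domain. Let $\mathcal F\subset[-H,H]^{\mathcal X}$ be nonempty and convex, with $\mathcal F=-\mathcal F$.

**Assumption B.** For each $h\le H$, we have $\mathcal S_h\subset\mathcal X$ and $|\mathcal S_h|\le n$, and some $f\in\mathcal F$ satisfies $\operatorname{osc}(V_h-f|_{\mathcal S_h})\le1$.

Only the optimal values are modelled, and only to within one step's reward. The class need not be closed under Bellman updates.

### 4.2 Regret bounds

The residual in (3) may fluctuate by order $\ell$ at each of $\ell$ steps. Nevertheless, the true and proxy losses agree up to a factor of two and an additive error of order $\ell$, with exponential tails.

**Lemma 1.** *Let $I$ be a block with $|I|\le\ell$, and suppose $\operatorname{osc}(V_{j(I)}-v)\le\ell$. Then every policy $\pi$ satisfies*

$$
\mathbb E_\pi\exp\Big\{\frac{G(I)-2\Gamma^v(I)}{4\ell}\Big\}\le2,\qquad
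\mathbb E_\pi\exp\Big\{\frac{\Gamma^v(I)-2G(I)}{4\ell}\Big\}\le2 .
$$

The second inequality shows that an optimal expert rarely triggers the test associated with a good guess. The first shows that a learner who rarely triggers it rarely suffers a large true loss.

**Theorem 1.** *Under Assumption A, with probability at least $1-\delta$,*

$$
\operatorname{Reg}(\widehat\pi)\le C\Lambda^2\,\frac HN\,\inf_{\zeta\ge1}\{\zeta d+\kappa(\zeta)+\Lambda\}.
$$

The term $\zeta d$ pays for mistakes too cheap for the library to detect. The term $\kappa(\zeta)$ pays for all larger mistakes. The algorithm does not use $\zeta$, and the bound does not otherwise depend on the number of states or actions.

**Remark 1 (Finite-dimensional values).** If each $V_h$ lies in a known linear space of dimension $m$, a volumetric cover gives $\kappa(1)\le m\log(5H)$. The regret is then $\widetilde O((d+m)H/N)$ for arbitrary dynamics. On $S$ states with a deterministic optimal expert, taking $d=m=S$ gives $\widetilde O(SH/N)$.

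**Remark 2 (An inaccurate critic).** Suppose that each library holds one function, whose error has oscillation at most $\zeta\ge1$. The regret is $\widetilde O(\zeta dH/N)$. The approximation error multiplies the rate, so the regret still vanishes as $N\to\infty$.

### 4.3 When optimality helps

#### 4.3.1 Value classes

A finite set $X\subset\mathcal X$ is *$z$-shattered* by $\mathcal F$ if there is $\tau:X\to\mathbb R$ with the following property. For each $\varepsilon\in\{\pm1\}^X$, some $f\in\mathcal F$ satisfies $\varepsilon_x\{f(x)-\tau(x)\}\ge z$ for all $x\in X$. Let $\operatorname{fat}_z(\mathcal F)$ be the supremum of the sizes of such sets. Define

$$
z_*=\max\big\{z\in\{1,\dots,H\}:\ \min\{\operatorname{fat}_z(\mathcal F),n\}\ge4dz\big\}, \tag{4}
$$

with $z_*=1$ if the set is empty.

An *environment* consists of the state and action sets, the dynamics, and the families $\mathcal B_h$. The minimax regret is

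$$
\mathfrak M=\sup_{\text{environment}}\ \inf_{\widehat\pi}\ \sup_{(r,\pi_E)}\mathbb E\operatorname{Reg}(\widehat\pi).
$$

The suprema are subject to Assumptions A and B. The infimum is over all randomized learners that know the environment and $\mathcal F$.

**Theorem 2.** *Suppose $\min\{n,|\mathcal X|\}\ge4d$. For every class $\mathcal F$ as above and every $N\ge1$,*

$$
\frac H{128}\min\Big\{1,\frac{dz_*}N\Big\}\ \le\ \mathfrak M\ \le\ C\log^4(2nHN)\,H\min\Big\{1,\frac{dz_*}N\Big\}.
$$

Substituting standard values of the fat-shattering dimension into (4) gives the following rates, up to logarithmic factors. We take $n\ge4dH$ and $N\ge dz_*$. The constants in the Hölder row depend on $m$ and $\beta$.

| Class $\mathcal F$ | $\operatorname{fat}_z(\mathcal F)$ for $z\le H$ | Minimax regret |
|---|---|---|
| All functions on $m\ge4d$ points, bounded by $H$ | $m$ | $H\min\{m,dH\}/N$ |
| Linear functionals of norm at most $H$ on the unit ball of $\ell_2$ | $\lfloor H^2/z^2\rfloor$ | $H\{d+(dH)^{2/3}\}/N$ |
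| $\beta$-Hölder ball of radius $H$ on $[0,1]^m$ | $\asymp(H/z)^{m/\beta}$ | $H\{d+(dH)^{m/(m+\beta)}\}/N$ |
| All functions on an infinite domain, bounded by $H$ | $\infty$ | $dH^2/N$ |

Optimality thus removes compounding for small value classes, and gives no improvement over cloning for unrestricted ones. Every intermediate horizon exponent occurs.

The hard instances have two actions and $2^d$ candidate rules per step. The lower bound persists if the learner runs its own $N$ episodes and queries the expert at every visited state.

#### 4.3.2 Reward classes

Moment-matching methods usually model the reward at each step. Even the smallest nontrivial such model cannot give a rate linear in $H$.

**Proposition 1.** *Let $N\ge H\ge2$. There are known dynamics, with at most two candidate rewards and two candidate deterministic rules at each step, for which the following holds. For every learner, some choice of candidates makes the expert optimal and gives*

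$$
\mathbb E\operatorname{Reg}(\widehat\pi)\ge\frac{H^{3/2}}{1024\,N}.
$$

With two candidate value functions per step, Theorem 1 instead gives $\widetilde O(H/N)$. The difference is that one value function can accumulate uncertainty from all later rewards.

## 5 Extension to imperfect demonstrators

We now drop Assumption A and let $\pi_E$ be any policy.

### 5.1 Estimation

Algorithm 1 is unchanged. Its constraints are relative to empirical frequencies, so they loosen when the demonstrator makes mistakes.

Both of its modelling inputs can be built from action-value functions. Let $\mathcal Q_h$ be a set of at most $M$ functions on $\mathcal S_h\times\mathcal A$, and put $\Delta^f(s,a)=\max_bf(s,b)-f(s,a)$. Take

$$
\mathcal B_h=\big\{\{\Delta^f>u\}:f\in\mathcal Q_h,\ 0\le u<1\big\},\qquad
\mathcal W_h=\big\{\max_af(\cdot,a):f\in\mathcal Q_h\big\}, \tag{5}
$$

with all weights equal to $1/M$.

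### 5.2 Theory

**Theorem 3.** *For each $h$, let $c_h$ be a convex combination of indicators of sets in $\mathcal B_h$. Suppose $\min\{\Delta_h,1\}\le c_h+\alpha$ for some $\alpha\ge0$. Put*

$$
\eta=\operatorname{Reg}(\pi_E),\qquad \eta_0=\mathbb E_{\pi_E}\sum_hc_h(s_h,a_h).
$$

*With probability at least $1-\delta$, for all $\zeta\ge1$,*

$$
\operatorname{Reg}(\widehat\pi)\le C\Big[\Lambda\eta+\Lambda\zeta(\eta_0+H\alpha)+\Lambda^2\frac HN\{\zeta d+\kappa(\zeta)+\Lambda\}\Big].
$$

**Corollary 1.** *Suppose that each $\mathcal Q_h$ contains a function within $\alpha\le1/2$ of $Q_h$ in supremum norm. With the inputs (5), for every demonstrator, with probability at least $1-\delta$,*

$$
\operatorname{Reg}(\widehat\pi)\le C\Lambda\{\operatorname{Reg}(\pi_E)+H\alpha\}+C\Lambda^2\frac{H(\log M+\Lambda)}N .
$$

The statistical and approximation errors are both linear in $H$, up to logarithms. Infinite classes are handled by taking $\mathcal Q_h$ to be a cover.

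## 6 Discussion

With known dynamics and an optimal expert, compounding is governed by one comparison. A window of $z$ steps contains $dz$ unknown decisions, while the value class can vary in $\operatorname{fat}_z(\mathcal F)$ independent ways at scale $z$. Mistakes of cost $z$ remain hard to avoid as long as the second number is at least the first.

The results are statistical, and we do not claim that Algorithm 1 runs in polynomial time. The logarithmic factors are not optimized. Theorem 2 contains $\log n$ because it converts fat-shattering dimension into uniform entropy. Theorem 1 avoids this factor for linear and Hölder classes, but we do not know whether it can always be removed.

## References

- Abbeel, P. and Ng, A. (2004). Apprenticeship learning via inverse reinforcement learning. *ICML*.
- Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *JACM* 44.
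- Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9.
- Brantley, K., Sun, W. and Henaff, M. (2020). Disagreement-regularized imitation learning. *ICLR*.
- Foster, D., Block, A. and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.
- Joshi, N., Li, G., Bhandari, S., Kasiviswanathan, S., Ma, C. and Srebro, N. (2025). Learning to answer from correct demonstrations. arXiv:2510.15464.
- Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Moulin, A., Neu, G. and Viano, L. (2025). Inverse Q-learning done right: offline imitation learning in $Q^\pi$-realizable MDPs. *NeurIPS*.
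- Rajaraman, N., Yang, L., Jiao, J. and Ramchandran, K. (2020). Toward the fundamental limits of imitation learning. *NeurIPS*.
- Rajaraman, N., Han, Y., Yang, L., Ramchandran, K. and Jiao, J. (2021a). Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948.
- Rajaraman, N., Han, Y., Yang, L., Liu, J., Jiao, J. and Ramchandran, K. (2021b). On the value of interaction and function approximation in imitation learning. *NeurIPS*.
- Ross, S. and Bagnell, J. A. (2010). Efficient reductions for imitation learning. *AISTATS*.
- Ross, S., Gordon, G. and Bagnell, J. A. (2011). A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*.
- Schlaginhaufen, A. and Kamgarpour, M. (2026). Fast rates for inverse reinforcement learning. arXiv:2605.14599.
- Swamy, G., Rajaraman, N., Peng, M., Choudhury, S., Bagnell, J. A., Wu, Z. S., Jiao, J. and Ramchandran, K. (2022). Minimax optimal online imitation learning via replay estimation. *NeurIPS*.
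- Syed, U. and Schapire, R. (2007). A game-theoretic approach to apprenticeship learning. *NIPS*.
- Viano, L., Moulin, A., Huang, A., Cevher, V., Amortila, P. and Foster, D. (2026). When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27.
- Zhou, H., Li, S., Braverman, A. and Zhang, W. (2026). Provable benefits of regularization: fast rates for adversarial imitation learning. arXiv:2609.35698.

---

# Supplementary Material

Section S1 states the two results that we use without proof. Section S2 proves the upper bounds, and Section S3 proves the results of Section 4.3. The auxiliary lemmas are proved in Section S4.

## S1 Notation and cited results

We write $\mathbb P_E$ and $\mathbb E_E$ for the expert's law and expectation. A set $B\in\mathcal B_h$ is identified with the event $\{(s_h,a_h)\in B\}$. Probabilities under $\widehat\pi$ refer to a fresh episode, with the demonstrations held fixed.

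**Relative deviations** (Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma). Consider a family of events of VC dimension at most $d$ and $N$ independent observations from $P$. Put $g=\{d\log(2N+1)+\log(4/\delta')\}/N$. Each of the following holds for all events $B$ in the family with probability at least $1-\delta'$:

$$
P(B)-\widehat P(B)\le2\sqrt{gP(B)},\qquad \widehat P(B)-P(B)\le2\sqrt{g\widehat P(B)}. \tag{S.1}
$$

**Uniform covers** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). Let $\mathcal G$ be a class of $[-H,H]$-valued functions on at most $n$ points, and let $z\ge1$. Then $\mathcal G$ has a supremum-norm cover $\mathcal W$ of radius $4z$ with

$$
\log|\mathcal W|\le C\{\operatorname{fat}_z(\mathcal G)+1\}\log^2(2nH). \tag{S.2}
$$

## S2 Proofs for Sections 4.2 and 5

### S2.1 Technical tools

**Lemma S.1.** *For any demonstrator, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*

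$$
\mathbb P_{\widehat\pi}(B)\le4\,\mathbb P_E(B)+12\gamma,\qquad
\mathbb P_{\widehat\pi}(E_{k,I,v})\le4\,\mathbb P_E(E_{k,I,v})+4x_{I,v}/N
$$

*for all events in Steps 1 and 2.*

**Lemma S.2.** *Let $g_1,\dots,g_H\ge0$ and $g(I)=\sum_{h\in I}g_h$. For $\lambda>0$ and $0\le k_0\le K$,*

$$
\min\{g([H]),\lambda2^K\}\le\sum_{h=1}^H\min\{g_h,\lambda2^{k_0}\}+\sum_{k=k_0}^{K-1}\lambda2^k\sum_{I\in\mathcal I_k}\mathbf 1\{g(I)>\lambda2^k\}.
$$

### S2.2 Proofs of the regret bounds

**Proof of Lemma 1.** Write $I=\{i,\dots,j-1\}$. After adding a constant to $v$, we may assume $0\le V_j-v\le\ell$. Abbreviate $\Delta_h=\Delta_h(s_h,a_h)$ and $\Gamma_h=\Gamma_h^v(s_h,a_h)$. For $i\le h\le j$, define

$$
Z_h=(V_h-U_h^v)(s_h)+\sum_{k=i}^{h-1}r_k(s_k,a_k).
$$

By (3), $0\le Z_h\le\ell+(j-h)+(h-i)\le2\ell$.

Let $\mathcal H_h$ be the history through $(s_h,a_h)$. The definitions of the two gaps give, for $h\in I$,

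$$
\mathbb E_\pi[Z_{h+1}\mid\mathcal H_h]-Z_h=(r_h+P_hV_{h+1}-V_h)-(P_hU^v_{h+1}-U^v_h)=\Gamma_h-\Delta_h .
$$

Put $Y_h=2\ell+Z_h\in[2\ell,4\ell]$. Since $1+u\le e^u$ and both gaps are nonnegative,

$$
\mathbb E_\pi[Y_{h+1}\mid\mathcal H_h]\le Y_h\exp\Big\{\frac{\Gamma_h-\Delta_h}{Y_h}\Big\}\le Y_h\exp\Big\{\frac{2\Gamma_h-\Delta_h}{4\ell}\Big\}.
$$

Both gaps at time $h$ are $\mathcal H_h$-measurable. Hence

$$
Y_h\exp\Big\{\frac1{4\ell}\sum_{k=i}^{h-1}(\Delta_k-2\Gamma_k)\Big\},\qquad i\le h\le j,
$$

is a supermartingale. The first inequality follows from $Y_i\le4\ell$ and $Y_j\ge2\ell$.

For the second, apply the same argument to $4\ell-Z_h$. This process also lies in $[2\ell,4\ell]$, and its drift is $\Delta_h-\Gamma_h$. ∎

**Proof of Theorem 3.** Work on the event of Lemma S.1, and fix $\zeta\ge1$ with $\kappa(\zeta)<\infty$. Put $\lambda=20L$ and $k_0=\min\{\lceil\log_2\zeta\rceil,K\}$, so that $2^{k_0}\le2\zeta$. By (2) and Lemma S.2,

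$$
\begin{aligned}
\operatorname{Reg}(\widehat\pi)\le{}&\sum_h\mathbb E_{\widehat\pi}\min\{\Delta_h,\lambda2^{k_0}\}
+\sum_{k=k_0}^{K-1}\lambda2^k\sum_{I\in\mathcal I_k}\mathbb P_{\widehat\pi}\{G(I)>\lambda2^k\}\\
&+\mathbb E_{\widehat\pi}\big(G([H])-\lambda2^K\big)_+ .
\end{aligned}\tag{S.3}
$$

*Step 1: the first term.* Since $\lambda2^{k_0}\ge1$,

$$
\min\{\Delta_h,\lambda2^{k_0}\}\le\lambda2^{k_0}\min\{\Delta_h,1\}\le40L\zeta\,(c_h+\alpha).
$$

Averaging Lemma S.1 over the sets that form $c_h$ gives $\mathbb E_{\widehat\pi}c_h\le4\,\mathbb E_Ec_h+12\gamma$. The first term of (S.3) is therefore at most

$$
40L\zeta\,(4\eta_0+12H\gamma+H\alpha). \tag{S.4}
$$

*Step 2: one block.* Fix $k_0\le k<K$ and $I\in\mathcal I_k$, and put $\ell=2^k$. Then $\zeta\le\ell<H$. Choose $v\in\mathcal W_{j(I)}$ with $\operatorname{osc}(V_{j(I)}-v)\le\zeta$ and $x_{I,v}\le t+\kappa(\zeta)$.

By Lemma 1 and Markov's inequality, each of the events

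$$
\{\Gamma^v(I)-2G(I)>4L\ell\},\qquad\{G(I)-2\Gamma^v(I)>4L\ell\}
$$

has probability at most $2e^{-L}=1/N$ under every policy.

Outside the first event, $\Gamma^v(I)>8L\ell$ implies $G(I)>2L\ell$. Thus

$$
\mathbb P_E(E_{k,I,v})\le\frac1N+\frac{\mathbb E_EG(I)}{2L\ell}.
$$

Outside the second event, $G(I)>20L\ell$ implies $\Gamma^v(I)>8L\ell$. Lemma S.1 then gives

$$
\mathbb P_{\widehat\pi}\{G(I)>\lambda\ell\}\le\frac1N+\mathbb P_{\widehat\pi}(E_{k,I,v})\le\frac{2\,\mathbb E_EG(I)}{L\ell}+\frac{5+4t+4\kappa(\zeta)}N .
$$

*Step 3: all blocks.* The partition $\mathcal I_k$ has at most $2H/\ell$ blocks, and $\sum_{I\in\mathcal I_k}\mathbb E_EG(I)=\eta$. Multiply the preceding bound by $\lambda\ell$, and sum over blocks and scales. The second term of (S.3) is at most

$$
40K\Big[\eta+\frac{LH\{5+4t+4\kappa(\zeta)\}}N\Big]. \tag{S.5}
$$

*Step 4: the last term.* Apply Lemma 1 with $I=[H]$, $v=0$ and $\ell=2^K<2H$. Here $\Gamma^v(I)=0$, so $\mathbb P_{\widehat\pi}\{G([H])>u\}\le2e^{-u/(4\ell)}$. Integrating over $u>20L\ell$ bounds the last term of (S.3) by

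$$
8\ell e^{-5L}\le H/N. \tag{S.6}
$$

Finally, $L\le\Lambda$, $t\le\Lambda$, $K\le2\Lambda$ and $N\gamma\le2d\Lambda$. Adding (S.4)–(S.6) proves the theorem. ∎

**Proof of Theorem 1.** Apply Theorem 3 with $c_h=\mathbf 1_{B_h^*}$. Assumption A allows $\alpha=0$ and gives $\eta=\eta_0=0$. ∎

**Proof of Corollary 1.** The family $\mathcal B_h$ in (5) is a union of at most $M$ chains. If it shatters $q$ points, then $2^q\le M(q+1)\le2M\,2^{q/2}$. We may therefore take $d=\lfloor2\log_2(2M)\rfloor$.

Let $f_h\in\mathcal Q_h$ be within $\alpha$ of $Q_h$, so that $|\Delta^{f_h}-\Delta_h|\le2\alpha$. The function

$$
c_h=\min\{\Delta^{f_h},1\}=\int_0^1\mathbf 1\{\Delta^{f_h}>u\}\,du
$$

is a convex combination of indicators from $\mathcal B_h$. It satisfies $\min\{\Delta_h,1\}\le c_h+2\alpha$, and $\eta_0\le\eta+2H\alpha$.

Moreover, $\operatorname{osc}(V_h-\max_af_h(\cdot,a))\le2\alpha\le1$, so $\kappa(1)\le\log M$. Apply Theorem 3 with $\zeta=1$ and with $2\alpha$ in place of $\alpha$. ∎

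## S3 Proofs for Section 4.3

**Lemma S.3.** *If a convex symmetric class $z$-shatters a finite set $X$, then its restriction to $X$ contains $[-z,z]^X$.*

**Proof of Theorem 2.**

*Step 1: the upper bound.* If $z_*=H$, use the libraries $\{0\}$, for which $\kappa(H)=0$.

Otherwise, put $z=z_*+1\le2z_*$. By (4),

$$
\operatorname{fat}_z(\mathcal F|_{\mathcal S_h})\le\min\{\operatorname{fat}_z(\mathcal F),n\}<4dz\le8dz_* .
$$

Let $\mathcal W_h$ be the cover of $\mathcal F|_{\mathcal S_h}$ from (S.2), with uniform weights. By Assumption B, some $v\in\mathcal W_h$ has $\operatorname{osc}(V_h-v)\le1+8z\le17z_*$. Hence $\kappa(17z_*)\le Cdz_*\log^2(2nH)$.

In both cases, apply Theorem 1 with $\delta=1/(2N)$. The regret never exceeds $H$, so the failure event contributes at most $H/N$ to its expectation. The upper bound follows.

*Step 2: the hard environment.* From now on, put $z=z_*$ and

$$
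p=\frac1{2\max\{N,2dz\}} .
$$

The actions are $0$ and $1$. At time $h$ there are three kinds of states:

- a home state;
- decision states $(h,i)$, for $i\in[d]$;
- lane states $(k,i,b)$, for $\max\{1,h-z\}\le k\le h-1$, $i\in[d]$ and $b\in\{0,1\}$.

From home, the process moves to each decision state of the next step with probability $p$, and otherwise stays home. The initial state is drawn in the same way. Action $b$ at $(h,i)$ leads to the lane $(h,i,b)$. The process stays there at times $h+1,\dots,h+z$ and then returns home, unless the episode ends first. Actions have no other effect.

There are at most $1+d+2dz\le4dz$ states at each time. If $z>1$, identify them with distinct points of a $z$-shattered set of size $4dz$. Such a set exists and $4dz\le n$, by (4). If $z=1$, use any $4d$ points of $\mathcal X$.

*Step 3: rewards and experts.* Let $\sigma\in\{0,1\}^{[H]\times[d]}$. The reward is $0$ on each lane $(k,i,b)$ with $b\ne\sigma_{k,i}$, and $1$ everywhere else. The expert plays $\sigma_{h,i}$ at $(h,i)$ and plays $0$ at all other states. It is optimal at every state, and it uses one of $2^d$ known rules at each step. Thus Assumption A holds.

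The function $V_h-(H-h+1)$ vanishes outside the wrong lanes and takes values in $[-z,0]$. Assumption B follows from Lemma S.3 if $z>1$, and from $0\in\mathcal F$ if $z=1$. The wrong action at $(h,i)$ has gap $\min\{z,H-h\}$.

*Step 4: visiting probabilities.* The sequence of decision states visited in an episode depends on neither the actions nor $\sigma$. To be away from home at time $h$, the process must have visited a decision state at one of the times $h-z,\dots,h$. This has probability at most $(z+1)dp\le1/2$.

Each decision state is therefore visited with probability between $p/2$ and $p$. It is absent from all $N$ training episodes with probability at least $1-Np\ge1/2$.

*Step 5: averaging.* Draw $\sigma$ uniformly. Given training data in which $(h,i)$ is absent, $\sigma_{h,i}$ is uniform and independent of a fresh episode of $\widehat\pi$. If that episode visits $(h,i)$, the learner errs there with probability $1/2$. By (2),

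$$
\mathbb E\operatorname{Reg}(\widehat\pi)\ge\frac{dp}8\sum_{h=1}^H\min\{z,H-h\}\ge\frac{dp}8\cdot\frac zH\sum_{u=0}^{H-1}u\ge\frac{dpzH}{32}\ge\frac H{128}\min\Big\{1,\frac{dz}N\Big\}.
$$

Some $\sigma$ attains at least this average.

The argument uses only that the training episodes reveal $\sigma$ at no decision states other than those they visit. It therefore also covers a learner that chooses the actions and queries the expert. ∎

**Proof of Proposition 1.** Let $m$ be the largest power of two with $m\le H/2$, so that $m>H/4$. Let $A$ be an $m\times m$ Hadamard matrix, and put $p=1/(16N)$.

The initial state is $(i,0)$. Each $i\in[m]$ has probability $p$, and $i=0$ has the remaining probability. The actions are $\pm1$. For $i\ge1$, action $b$ at time $i$ changes the state to $(i,b)$. No other transition before termination changes the state.

For $\theta\in\{\pm1\}^m$ and $i,k\in[m]$, the reward at $(i,b)$ at time $m+k$ is $(1+bA_{ik}\theta_k)/2$. All other rewards are zero. Put $W=A\theta$. The expert plays $\operatorname{sign}(W_i)$ at $(i,0)$ at time $i$, with $\operatorname{sign}(0)=1$, and plays $+1$ otherwise. It is optimal, and each step has at most two candidate rewards and two candidate rules.

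Let $\beta_i\in[-1,1]$ be the mean action of $\widehat\pi$ at time $i$, given the initial state $(i,0)$. Then

$$
\operatorname{Reg}(\widehat\pi)=\frac p2\Big(\sum_{i=1}^m|W_i|-\langle A^\top\beta,\theta\rangle\Big).
$$

Draw $\theta$ uniformly. Since $\mathbb EW_i^2=m$ and $\mathbb EW_i^4\le3m^2$, Hölder's inequality gives $\mathbb E|W_i|\ge\sqrt{m/3}$.

Next, condition on the learner's random seed and on the initial states of the demonstrations. These are independent of $\theta$. Let $T$ be the number of demonstrations with $i\ne0$. The data are determined by at most $T$ signs, so $\beta$ takes at most $2^T$ values as $\theta$ varies.

Each of these values satisfies $\|A^\top\beta\|_2=\sqrt m\,\|\beta\|_2\le m$. The maximal inequality for sub-Gaussian variables bounds the conditional mean of $\langle A^\top\beta,\theta\rangle$ by $m\sqrt{2T\log2}$. Since $\mathbb ET=m/16$, Jensen's inequality gives

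$$
\mathbb E\operatorname{Reg}(\widehat\pi)\ge\frac{m^{3/2}}{32N}\Big(\frac1{\sqrt3}-\sqrt{\frac{\log2}8}\Big)\ge\frac{m^{3/2}}{128N}\ge\frac{H^{3/2}}{1024N}.
$$

Some $\theta$ attains at least this average. ∎

## S4 Proofs of auxiliary results

**Proof of Lemma S.1.** Apply (S.1) to each $\mathcal B_h$ with $\delta'=\delta/(4H)$, so that $g=\gamma$. We have $2\sqrt{\gamma u}\le u/2+2\gamma$ for $u\ge0$. Hence, with probability at least $1-\delta/2$, for all $h$ and $B\in\mathcal B_h$,

$$
\mathbb P_E(B)\le2\,\widehat{\mathbb P}(B)+4\gamma,\qquad\widehat{\mathbb P}(B)\le2\,\mathbb P_E(B)+4\gamma. \tag{S.7}
$$

Now fix an event $E=E_{k,I,v}$, and let $q=\mathbb P_E(E)$. The binomial variable $X=N\widehat{\mathbb P}(E)$ satisfies $\mathbb Ee^{-X}\le e^{-Nq/2}$ and $\mathbb Ee^X\le e^{2Nq}$. By Markov's inequality, with probability at least $1-2e^{-x_{I,v}}$,

$$
q\le2\,\widehat{\mathbb P}(E)+2x_{I,v}/N,\qquad\widehat{\mathbb P}(E)\le2q+x_{I,v}/N. \tag{S.8}
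$$

There are at most $4H$ pairs $(k,I)$, and $\sum_ve^{-x_{I,v}}\le\delta/(16H)$ for each pair. Thus (S.8) holds for all events with probability at least $1-\delta/2$.

The first inequalities in (S.7) and (S.8) show that $\pi_E$ meets all requirements of Algorithm 1. The output therefore meets them as well. Substituting the second inequalities into those requirements proves the lemma. ∎

**Proof of Lemma S.2.** Put $T_k=\sum_{I\in\mathcal I_k}\min\{g(I),\lambda2^k\}$. Each $J\in\mathcal I_{k+1}$ is the union of one or two blocks of $\mathcal I_k$, and

$$
\min\{g(J),\lambda2^{k+1}\}\le\sum_{I\in\mathcal I_k,\ I\subset J}\Big[\min\{g(I),\lambda2^k\}+\lambda2^k\,\mathbf 1\{g(I)>\lambda2^k\}\Big].
$$

Indeed, if some indicator equals one, the right side is at least $\lambda2^{k+1}$. Otherwise, it equals $g(J)$.

Sum this inequality over $J$ and over $k=k_0,\dots,K-1$. The claim follows because $T_K=\min\{g([H]),\lambda2^K\}$ and $T_{k_0}\le\sum_h\min\{g_h,\lambda2^{k_0}\}$. ∎

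**Proof of Lemma S.3.** Let $f_\varepsilon$ realize the sign pattern $\varepsilon$. By convexity and symmetry, $g_\varepsilon=(f_\varepsilon-f_{-\varepsilon})/2$ belongs to the class. It satisfies $\varepsilon_xg_\varepsilon(x)\ge z$ on $X$.

For $u\in\mathbb R^X$, taking $\varepsilon=\operatorname{sign}(u)$ gives $\langle u,g_\varepsilon\rangle\ge z\|u\|_1$. The right side is the support function of $[-z,z]^X$. By the separation theorem, the convex hull of the finitely many vectors $g_\varepsilon|_X$ contains this cube. ∎
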